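# A two-step correction of the direct extension of ADMM with nearly optimal complexity for any number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** The direct extension of the alternating direction method of multipliers (ADMM) to $m\ge3$ blocks may diverge. For three blocks, He and Yuan restored convergence by keeping its Gauss–Seidel sweep and appending a simple correction. They left open the case of more blocks and of linearized subproblems. We show that the same sweep, with a different correction, has nearly optimal complexity for every $m$. The reason is that the sweep defines a monotone mapping whose Lipschitz constant, in a norm of $\ell_1$ type, is independent of $m$ and of the data. An explicit correction using the last two sweeps therefore converges whenever a saddle point exists. Let $U$ bound the sum of the blockwise distances to a solution, measured in the constraint space, and let $R$ bound a multiplier. With a penalty chosen from these bounds, the average of $N$ sweeps has error $O(RU\sqrt{\ln m}/N)$. Linearization adds a term with no factor depending on $m$. In high dimension, no deterministic algorithm using the same block oracles improves these estimates by more than $O(\sqrt{\ln m})$. For Euclidean distance bounds our estimates are optimal up to a constant. In contrast, every fixed correction satisfying the convergence condition of He and Yuan has worst-case error at least $\sqrt m\,RU/(40N)$ for large $N$.

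**Keywords** Convex programming · Alternating direction method of multipliers · Prediction-correction · Gauss–Seidel sweep · Convergence rate · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C33 · 90C60

## 1 Introduction

Resource allocation, multi-commodity flow and group-sparse regression all lead to the separable convex model

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

often with a very large number $m\ge3$ of blocks. Here $\theta_i:\Re^{n_i}\to\Re$ is convex, $\mathcal X_i\subseteq\Re^{n_i}$ is closed and convex, and $A_i\in\Re^{\ell\times n_i}$. We assume that the Lagrangian of (1.1) has a saddle point $(x^*,\lambda^*)$. No smoothness, strong convexity or relation between different matrices $A_i$ is assumed.

The direct extension of ADMM [4,5] minimizes the augmented Lagrangian over one block at a time:

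$$\begin{cases}x_i^{k+1}=\arg\min\limits_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac\beta2\big\|\sum\limits_{j<i}A_jx_j^{k+1}+A_ix_i+\sum\limits_{j>i}A_jx_j^k-b\big\|^2\Big\},\quad i=1,\dots,m,\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b).\end{cases}\tag{1.2}$$

We call one pass over the blocks a *sweep*. In a *linearized* sweep, a proximal term cancels $A_i^TA_i$, so that each subproblem is a Euclidean proximal step for $\theta_i$ on $\mathcal X_i$.

The scheme (1.2) often works well, but it can diverge [2], even if $m=3$ and $A_3=I$ [22]. He and Yuan [10] proposed to keep the sweep as a predictor and to correct its output with a fixed matrix and a fixed step size. They gave a matrix inequality, their Convergence Condition, that ensures contraction and an $O(1/N)$ rate, and they constructed a family of such corrections for $m=3$. Their paper closes by asking for linearized versions and for an extension to more blocks, where they expected more conservative step sizes.

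Convergence alone can be obtained for every $m$ by Gaussian back substitution [7–9]. The question here is its price: can a correction of the unchanged sweep compete with the best possible splitting algorithm? To make this precise, start from the origin and suppose that

$$\sum_{i=2}^m\|A_ix_i^*\|\le U,\qquad\|\lambda^*\|\le R.\tag{1.3}$$

For linearized methods, also scale the blocks so that $\|A_i\|\le1$, and suppose that $\|x^*\|\le D$. We may then assume $U\le\sqrt m\,D$. The error of a point is its objective error plus $2R$ times its constraint violation.

The standard estimates lose a factor $\sqrt m$ on this class. The estimate for back substitution involves all the tail sums $\sum_{j\ge i}A_jx_j^*$, and gives the order $\sqrt m\,RU/N$. Jacobi schemes [3,6] give the order $R(m\sum_i\|A_ix_i^*\|^2)^{1/2}/N$, or $\sqrt m\,RD/N$ after linearization. Individual penalties reduce the former to $RU/N$, but they must be tuned to the $m$ unknown numbers $\|A_ix_i^*\|$. Mirror methods with a block $\ell_1$ geometry [13,15] avoid such tuning, at the cost of different subproblems and of the larger quantity $\sum_i\|A_i\|\|x_i^*\|$. For coordinate descent, a loss polynomial in the number of blocks is known for the cyclic sweep [19], and it persists under back substitution and symmetrization [21].

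We show that for (1.1) the loss comes from the correction and not from the sweep.

1. An explicit correction of the sweep converges and, with $\beta$ chosen from the above bounds, its ergodic error is at most
$$\frac{48R\sqrt{6U^2\ln m+D^2}}{N}.$$
The term $D^2$ is absent for exact subproblems, for which we assume that each $A_i$ has full column rank. The factor $6\ln m$ can be removed if $m\sum_{i\ge2}\|A_ix_i^*\|^2\le U^2$. The same algorithm can retain, within a factor 24, the ergodic estimate of any prescribed correction satisfying the Convergence Condition (Theorems 2 and 4).
2. For every fixed penalty and every fixed correction satisfying the Convergence Condition, the worst-case error is at least $\sqrt m\,RU/(40N)$ for all large $N$ (Theorem 5).
3. In high dimension, every deterministic algorithm making $mN$ blockwise proximal steps and matrix-vector products has worst-case error at least $R(U+D)/(11(N+1))$. A bound of order $RU/N$ remains when exact subproblems are allowed. Parallel linearized algorithms cannot avoid the term $\sqrt m\,RD/N$ (Theorem 6).

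The main new ingredient is Theorem 1. The Convergence Condition uses the cocoercivity of a mapping defined by the sweep, and this property deteriorates with $m$. The Lipschitz continuity of that mapping does not. Once this is known, we apply operator extrapolation, which goes back to Popov [17], in the form of Malitsky and Tam [12] and of Kotsalis, Lan and Li [11]. We combine it with the standard $p$-norm geometry [15]. Song and Diakonikolas [18] also use extrapolation in a cyclic method, but inside the block updates, with steps governed by a Lipschitz constant of the coupling. The lower bounds for arbitrary algorithms adapt constructions from [14,16,20].

Section 2 describes the sweep. Section 3 proves the Lipschitz estimate and states a prototype algorithm, whose convergence and rate are established in Sects. 4 and 5. Section 6 gives the specific algorithms, Sect. 7 the lower bounds, and Sect. 8 the conclusions.

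## 2 Preliminaries

### 2.1 Variational inequality reformulation

Let $\mathcal X=\prod_i\mathcal X_i$, $\Omega=\mathcal X\times\Re^\ell$ and $\mathcal L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$. For $w=(x,\lambda)$ and $w'=(x',\lambda')$ in $\Omega$, put

$$\mathrm{Gap}(w',w)=\mathcal L(x',\lambda)-\mathcal L(x,\lambda')=\theta(x')-\theta(x)+(w'-w)^TF(w),$$

where $F(w)=(-A^T\lambda,Ax-b)$. This is the quantity estimated in [10, Theorem 4]. It is antisymmetric, continuous, and convex in $w'$. A point $w^*\in\Omega$ is a saddle point if and only if $\mathrm{Gap}(w^*,w)\le0$ for all $w\in\Omega$.

For $R>0$ with $R\ge\|\lambda^*\|$ and for $x\in\mathcal X$, define

$$\mathrm{Err}(x)=\theta(x)-\theta(x^*)+2R\|Ax-b\|.\tag{2.1}$$

Since $\theta(x)-\theta(x^*)\ge-R\|Ax-b\|$, this number bounds both $|\theta(x)-\theta(x^*)|$ and $R\|Ax-b\|$. We set $\mathrm{Err}=+\infty$ outside $\mathcal X$.

### 2.2 The sweep and its essential variables

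Fix $\beta>0$ and square matrices $C_i$ with $A_i^TA_i+C_i^TC_i\succ0$. Exact subproblems correspond to $C_i=0$, and linearized ones to $C_i^TC_i=I-A_i^TA_i$. For $i\ge2$, fix a subspace $\mathcal W_i\subseteq\Re^\ell$ containing the range of $A_i$, and let $\Pi_i$ be the orthogonal projection onto it.

The essential variables are

$$v=(u,z,\lambda)\in\mathcal V:=\prod_{i=2}^m\mathcal W_i\times\prod_{i=1}^m\Re^{n_i}\times\Re^\ell.$$

Here $u_i$ stands for $A_ix_i$ and $z_i$ for $C_ix_i$. Accordingly, for $w=(x,\lambda)$ we write

$$v(w)=\big((A_ix_i)_{i\ge2},(C_ix_i)_{i\ge1},\lambda\big).$$

The variable $z$ is omitted when all $C_i$ vanish. Any other vector $e\in\mathcal V$ is split as $(e_u,e_z,e_\lambda)$, with $e_u=(e_2,\dots,e_m)$.

The sweep from $v$ computes, for $i=1,\dots,m$, the unique point

$$\tilde x_i=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\lambda^TA_ix_i+\frac\beta2\Big\|\sum_{j<i}A_j\tilde x_j+A_ix_i+\sum_{j>i}u_j-b\Big\|^2+\frac\beta2\|C_ix_i-z_i\|^2\Big\}.\tag{2.2}$$

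For $C_i=0$ and $u_i=A_ix_i^k$, this is the sweep in (1.2). Put $u_1:=b-\sum_{j\ge2}u_j$, and define the intermediate multipliers

$$\mu_0=\lambda,\qquad\mu_i=\mu_{i-1}+\beta(u_i-A_i\tilde x_i),\quad i=1,\dots,m.\tag{2.3}$$

Then $\mu_m=\lambda-\beta(A\tilde x-b)$. The necessary and sufficient optimality condition for $\tilde x_i\in\mathcal X_i$ is

$$\theta_i(\tilde x_i)-\theta_i(x_i)\le\mu_i^TA_i(\tilde x_i-x_i)+\beta(z_i-C_i\tilde x_i)^TC_i(\tilde x_i-x_i),\quad\forall x_i\in\mathcal X_i.\tag{2.4}$$

As in [10], the predictor is $\tilde w=(\tilde x,\mu_1)$, and $\tilde v=v(\tilde w)$. Define a linear map $Q$ on $\mathcal V$ by

$$Qe=\Big(\big(\beta\Pi_i\textstyle\sum_{j=2}^ie_j\big)_{i\ge2},\ \ \beta e_z,\ \ \frac1\beta e_\lambda-\sum_{j=2}^me_j\Big).\tag{2.5}$$

Expanding the squares verifies that

$$2e^TQe=\beta\sum_{i=2}^m\|e_i\|^2+2\beta\|e_z\|^2+\frac1\beta\|e_\lambda\|^2+\frac1\beta\Big\|e_\lambda-\beta\sum_{j=2}^me_j\Big\|^2.\tag{2.6}$$

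Hence $Q^T+Q\succ0$. Our object of study is the mapping

$$\Phi(v):=Q(v-\tilde v)=\Big(\big(\Pi_i(\mu_i-\mu_1)\big)_{i\ge2},\ \ \big(\beta(z_i-C_i\tilde x_i)\big)_{i\ge1},\ \ A\tilde x-b\Big),\tag{2.7}$$

which is evaluated by one sweep.

**Definition 1** A symmetric positive semidefinite map $P$ on $\mathcal V$ is *admissible* if $Q^T+Q-Q^TPQ\succeq0$.

The map $P=0$ is admissible. If $m=3$, $C_i=0$ and $\mathcal W_i=\operatorname{range}A_i$, the substitution $u_i=A_ix_i$ turns (2.5) into the matrix (3.8) of [10]. The correction in that paper is $v^{k+1}=v^k-\alpha H^{-1}Q(v^k-\tilde v^k)$, that is,

$$v^{k+1}=v^k-P\Phi(v^k),\qquad P=\alpha H^{-1}.\tag{2.8}$$

Its Convergence Condition says that $P\succ0$ and $Q^T+Q-Q^TPQ\succ0$. Thus it implies admissibility.

The next lemma is the $m$-block form of the prediction inequality in [10].

**Lemma 1** *For all $v,v'\in\mathcal V$, $w\in\Omega$ and admissible $P$, we have*

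$$\mathrm{Gap}(\tilde w,w)+(v-\tilde v)^TQ(v-\tilde v)\le(v-v(w))^T\Phi(v),\tag{2.9}$$

$$(v-v')^T\big(\Phi(v)-\Phi(v')\big)\ge\tfrac12\big\|P^{1/2}\big(\Phi(v)-\Phi(v')\big)\big\|^2.\tag{2.10}$$

*Proof* Write $w=(x,\lambda')$. Sum (2.4) over $i$, and add the identity

$$\mu_1^T(Ax-b)-(\lambda')^T(A\tilde x-b)=(\mu_1-\lambda')^T(A\tilde x-b)-\mu_1^TA(\tilde x-x).$$

Since $A_i(\tilde x_i-x_i)\in\mathcal W_i$ for $i\ge2$, the result is $\mathrm{Gap}(\tilde w,w)\le(\tilde v-v(w))^T\Phi(v)$. This is (2.9).

Apply the last inequality to $v$ with $w=\tilde w'$ and to $v'$ with $w=\tilde w$, and add. By antisymmetry, $(\tilde v-\tilde v')^T(\Phi(v)-\Phi(v'))\ge0$. With $e=(v-\tilde v)-(v'-\tilde v')$, the left-hand side of (2.10) is therefore at least $e^TQe\ge\frac12(Qe)^TPQe$. □

## 3 A prototype algorithm

### 3.1 The sweep is Lipschitz continuous uniformly in $m$

Write $\|u\|_p=(\sum_{i\ge2}\|u_i\|^p)^{1/p}$ and $\|u\|_\infty=\max_{i\ge2}\|u_i\|$. Equip $\mathcal V$ with the mutually dual norms

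$$\|v\|_\diamond^2=\beta\|u\|_1^2+\beta\|z\|^2+\frac1\beta\|\lambda\|^2,\qquad\|\xi\|_{\diamond*}^2=\frac1\beta\|\xi_u\|_\infty^2+\frac1\beta\|\xi_z\|^2+\beta\|\xi_\lambda\|^2.$$

Lemma 1 uses only the sum of the $m$ inequalities (2.4). We now use them one at a time. In dual terms the sweep is an incremental proximal pass (compare [1]), and no step of such a pass amplifies a perturbation.

**Theorem 1** *For every $m$, every $\beta>0$ and all $v,v'\in\mathcal V$,*

$$\|\Phi(v)-\Phi(v')\|_{\diamond*}\le\sqrt{21}\,\|v-v'\|_\diamond.\tag{3.1}$$

*Proof* Let $\Delta$ denote the difference between corresponding quantities of the two sweeps, and put $\zeta_i=\beta(\Delta z_i-C_i\Delta\tilde x_i)$. Adding the two instances of (2.4) for block $i$ gives

$$(\Delta\mu_i)^TA_i\Delta\tilde x_i+\zeta_i^TC_i\Delta\tilde x_i\ge0.$$

By (2.3),

$$(\Delta\mu_{i-1}+\beta\Delta u_i,\ \beta\Delta z_i)=(\Delta\mu_i,\ \zeta_i)+\beta(A_i\Delta\tilde x_i,\ C_i\Delta\tilde x_i).$$

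The two summands on the right have a nonnegative inner product. Hence

$$\|\Delta\mu_i\|^2+\|\zeta_i\|^2\le\|\Delta\mu_{i-1}+\beta\Delta u_i\|^2+\beta^2\|\Delta z_i\|^2.\tag{3.2}$$

For $0\le i\le m$, let $\nu_i$ be the Euclidean norm of

$$(\Delta\mu_i,\ \zeta_1,\dots,\zeta_i,\ \beta\Delta z_{i+1},\dots,\beta\Delta z_m).$$

By (3.2) and the triangle inequality, $\nu_i\le\nu_{i-1}+\beta\|\Delta u_i\|$. Put $t=\beta\|\Delta u\|_1$. Since $\beta\|\Delta u_1\|\le t$, we obtain $\nu_1\le\nu_0+t$ and $\nu_i\le\nu_0+2t$ for all $i$. Consequently,

$$\max_{i\ge2}\|\Delta\mu_i-\Delta\mu_1\|\le2\nu_0+3t,\qquad\|(\Delta\mu_m-\Delta\lambda,\ \zeta)\|\le\nu_m+\nu_0\le2\nu_0+2t.$$

Using (2.7) and $A\tilde x-b=(\lambda-\mu_m)/\beta$, we conclude that

$$\beta\|\Delta\Phi\|_{\diamond*}^2\le(2\nu_0+3t)^2+(2\nu_0+2t)^2\le21(\nu_0^2+t^2)=21\beta\|\Delta v\|_\diamond^2.\qquad\square$$

Theorem 1 can be combined with any admissible $P$. Define the mutually dual norms

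$$|\xi|_*^2=\|\xi\|_{\diamond*}^2+\xi^TP\xi,\qquad|v|^2=\min\big\{\|a\|_\diamond^2+\|c\|^2\ \big|\ v=a+P^{1/2}c\big\}.\tag{3.3}$$

**Lemma 2** *If $P$ is admissible, then $|\Phi(v)-\Phi(v')|_*\le11\,|v-v'|$ for all $v,v'\in\mathcal V$.*

*Proof* Let $L=\sqrt{21}$. Fix $v$, and write $g_a=\Phi(v+a)-\Phi(v)$ for $a\in\mathcal V$. By (3.1) and (2.10),

$$\|g_a\|_{\diamond*}\le L\|a\|_\diamond,\qquad\|P^{1/2}g_a\|^2\le2a^Tg_a\le2L\|a\|_\diamond^2.$$

Now let $s=P^{1/2}c$. From (2.10) we get $\|P^{1/2}g_s\|^2\le2c^TP^{1/2}g_s$. Thus $\|P^{1/2}g_s\|\le2\|c\|$ and $s^Tg_s\le2\|c\|^2$. Since $\Phi$ is monotone, $(s-a)^T(g_s-g_a)\ge0$, and so

$$a^Tg_s\le s^Tg_s-s^Tg_a+a^Tg_a\le2\|c\|^2+\sqrt{2L}\,\|c\|\|a\|_\diamond+L\|a\|_\diamond^2.$$

Maximizing over $\|a\|_\diamond=\sqrt{2/L}\,\|c\|$ yields $\|g_s\|_{\diamond*}\le3\sqrt{2L}\,\|c\|$. Therefore, at every base point $v$,

$$|g_a|_*^2\le(L^2+2L)\|a\|_\diamond^2,\qquad|g_s|_*^2\le(18L+4)\|c\|^2.$$

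Split $v'-v=a+s$ optimally in (3.3), and move first by $a$ and then by $s$. The Cauchy–Schwarz inequality gives the Lipschitz constant $(L^2+20L+4)^{1/2}<11$. □

### 3.2 Algorithm

The correction is specified by a convex differentiable function $\psi:\mathcal V\to\Re$.

> **A Prototype Algorithm for (1.1)**
>
> Choose $v^0\in\mathcal V$ and set $\xi^0=0$.
>
> **[Step 1.]** Perform the sweep (2.2) from $v^k$. This gives $\tilde w^k$ and $\Phi^k=\Phi(v^k)$.
>
> **[Step 2.]** With the convention $\Phi^{-1}=\Phi^0$, set
> $$\xi^{k+1}=\xi^k-\tfrac1{24}\big(2\Phi^k-\Phi^{k-1}\big),\qquad v^{k+1}=v^0+\nabla\psi(\xi^{k+1}).\tag{3.4}$$

> **Smoothness Condition**
>
> We have $\psi(0)=0$ and $\psi(\xi)\ge c_0\|\xi\|^2$ for some $c_0>0$. Moreover, for some admissible $P$,
> $$\psi(\xi+\eta)\le\psi(\xi)+\eta^T\nabla\psi(\xi)+\tfrac12|\eta|_*^2,\quad\forall\xi,\eta\in\mathcal V.\tag{3.5}$$

**Remark 1** Each iteration uses one forward sweep. There is no backward sweep and no step-size computation. The correction differs from (2.8) in that it remembers the preceding sweep and may be nonlinear.

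## 4 Convergence

In this section and the next, the Smoothness Condition is assumed. Let $h$ be the convex conjugate of $\psi$, which is finite everywhere. Since $\nabla\psi(0)=0$, we have $v^k-v^0=\nabla\psi(\xi^k)$ for all $k\ge0$. Define

$$B_k(v)=h(v-v^0)+\psi(\xi^k)-(\xi^k)^T(v-v^0).$$

Then $B_k(v^k)=0$. Insert (3.5) into the inequality $h(v-v^0)\ge(\xi^k+\eta)^T(v-v^0)-\psi(\xi^k+\eta)$ and maximize over $\eta$. This gives

$$B_k(v)\ge\tfrac12|v-v^k|^2.\tag{4.1}$$

Put $\delta^k=v^k-v^{k-1}$ and $g^k=\Phi^k-\Phi^{k-1}$, with $\delta^0=g^0=0$, and let

$$E_k(v)=B_k(v)-\tfrac1{24}(g^k)^T(v^k-v)+\tfrac14|\delta^k|^2.$$

Given Lemma 2, the following is the usual estimate for operator extrapolation [11,12].

**Lemma 3** *For all $v\in\mathcal V$ and $k\ge0$, we have $E_k(v)\ge\frac14|v^k-v|^2$ and*

$$\tfrac1{24}(v^{k+1}-v)^T\Phi^{k+1}+\tfrac1{48}|\delta^{k+1}|^2\le E_k(v)-E_{k+1}(v).\tag{4.2}$$

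*Proof* By Lemma 2, $|g^k|_*\le11|\delta^k|$. Hence $\frac1{24}(g^k)^T(v^k-v)\le\frac14|\delta^k|^2+\frac14|v^k-v|^2$, and the first assertion follows from (4.1).

The function $B_k-B_{k+1}$ is affine with gradient $\xi^{k+1}-\xi^k$. By (3.4),

$$B_k(v)-B_{k+1}(v)=B_k(v^{k+1})+\tfrac1{24}(\Phi^{k+1}-g^{k+1}+g^k)^T(v^{k+1}-v).$$

It follows that

$$E_k(v)-E_{k+1}(v)=\tfrac1{24}(v^{k+1}-v)^T\Phi^{k+1}+B_k(v^{k+1})+\tfrac1{24}(g^k)^T\delta^{k+1}+\tfrac14|\delta^k|^2-\tfrac14|\delta^{k+1}|^2.$$

Now use $B_k(v^{k+1})\ge\frac12|\delta^{k+1}|^2$ and $\frac1{24}(g^k)^T\delta^{k+1}\ge-\frac{11}{48}(|\delta^k|^2+|\delta^{k+1}|^2)$. □

Write $e^k=v^k-\tilde v^k$. Combining (2.9) and (4.2), we obtain, for $k\ge1$ and $w\in\Omega$,

$$\mathrm{Gap}(\tilde w^k,w)+(e^k)^TQe^k+\tfrac12|\delta^k|^2\le24\big(E_{k-1}(v(w))-E_k(v(w))\big).\tag{4.3}$$

**Theorem 2** *The sequence $\{\tilde w^k\}$ converges to a saddle point $w^\infty$, and $v^k\to v(w^\infty)$.*

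*Proof* For every saddle point $w^*$ we have $\mathrm{Gap}(\tilde w^k,w^*)\ge0$. By (4.3), the sequence $E_k(v(w^*))$ is nonincreasing, $\{v^k\}$ is bounded, $e^k\to0$ and $\delta^k\to0$. In particular, $\Phi^k\to0$.

All the vectors $A_i\tilde x_i^k$ and $C_i\tilde x_i^k$ are components of $\tilde v^k$, except for $A_1\tilde x_1^k=u_1^k+e_\lambda^k/\beta$. Since $A_i^TA_i+C_i^TC_i\succ0$, the point $\tilde w^k$ is a fixed affine function of $(v^k,e^k)$. Thus $\{\tilde w^k\}$ is bounded. Let $w^\infty$ be the limit of a subsequence. Passing to the limit in (2.9) shows that $w^\infty$ is a saddle point.

Along this subsequence, $v^k\to v^\infty:=v(w^\infty)$. The vectors $\xi^k\in\partial h(v^k-v^0)$ are bounded, so

$$B_k(v^\infty)=h(v^\infty-v^0)-h(v^k-v^0)-(\xi^k)^T(v^\infty-v^k)\to0$$

along the subsequence. The same is then true of $E_k(v^\infty)$, and by monotonicity the whole sequence $E_k(v^\infty)$ tends to zero. Lemma 3 gives $v^k\to v^\infty$, and hence $\tilde w^k\to w^\infty$. □

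## 5 Worst-case convergence rate

Let $\bar w_N=(\bar x_N,\bar\lambda_N)=\frac1N\sum_{k=1}^N\tilde w^k$. This average is available after $N+1$ sweeps.

**Theorem 3** *For every $N\ge1$, every $w\in\Omega$ and every saddle point $w^*$,*

$$\mathrm{Gap}(\bar w_N,w)\le\frac{24}N\,h\big(v(w)-v^0\big),\qquad\min_{1\le k\le N}(e^k)^TQe^k\le\frac{24}N\,h\big(v(w^*)-v^0\big).\tag{5.1}$$

*Proof* Sum (4.3) over $k=1,\dots,N$, and use $E_N\ge0$ and $E_0(v)=h(v-v^0)$. The first estimate follows from the convexity of $\mathrm{Gap}(\cdot,w)$. The second follows from $\mathrm{Gap}(\tilde w^k,w^*)\ge0$. □

## 6 A class of ADMM-based algorithms for (1.1)

Choose an admissible $P$, possibly zero, and an exponent $q\ge2$. Put $p=q/(q-1)$, $\kappa=(q-1)m^{2/q}$ and

$$\psi(\xi)=\frac1{2\beta\kappa}\|\xi_u\|_q^2+\frac1{2\beta}\|\xi_z\|^2+\frac\beta2\|\xi_\lambda\|^2+\frac12\xi^TP\xi.\tag{6.1}$$

**Lemma 4** *The function (6.1) satisfies the Smoothness Condition.*

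*Proof* Only the contribution of the first term to (3.5) needs to be checked. Let $S=\sum_i\|\xi_i\|^q$, and let primes denote derivatives in a direction $\eta_u$. By Hölder's inequality,

$$S''\le q(q-1)\sum_i\|\xi_i\|^{q-2}\|\eta_i\|^2\le q(q-1)S^{1-2/q}\|\eta_u\|_q^2.$$

The function $S\mapsto S^{2/q}$ is concave and increasing. Hence, for $\xi_u\ne0$,

$$\big(\tfrac12S^{2/q}\big)''\le(q-1)\|\eta_u\|_q^2\le\kappa\|\eta_u\|_\infty^2.$$

Since $\frac12\|\xi_u\|_q^2$ is continuously differentiable everywhere, integration along a segment gives (3.5). □

> **A Class of ADMM-based Algorithms for (1.1)**
>
> **[Step 1.]** Perform the sweep (2.2) from $v^k$, and form $\Phi^k$ by (2.7).
>
> **[Step 2.]** Compute $\xi=\xi^{k+1}=\xi^k-\frac1{24}(2\Phi^k-\Phi^{k-1})$ and
> $$v^{k+1}=v^0+P\xi+\bigg(\Big(\frac1{\beta\kappa}\Big(\frac{\|\xi_i\|}{\|\xi_u\|_q}\Big)^{q-2}\xi_i\Big)_{i\ge2},\ \ \frac1\beta\xi_z,\ \ \beta\xi_\lambda\bigg).\tag{6.2}$$
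> The first component in parentheses is zero if $\xi_u=0$.

**Theorem 4** *The algorithms (6.2) converge for every $\beta>0$ and every $v^0$, and they satisfy the following estimates.*

1. *If $P\succ0$, then $\mathrm{Gap}(\bar w_N,w)\le\frac{12}N(v(w)-v^0)^TP^{-1}(v(w)-v^0)$ for all $w\in\Omega$.*
2. *Let $v^0=0$ and $R,U>0$. Suppose that a saddle point satisfies $\|\lambda^*\|\le R$ and $\sum_i\|C_ix_i^*\|^2\le D^2$, and that either*

   *(a) $\sum_{i\ge2}\|A_ix_i^*\|\le U$, $\ q=2\ln m$ and $\Gamma=(6U^2\ln m+D^2)^{1/2}$; or*

   *(b) $m\sum_{i\ge2}\|A_ix_i^*\|^2\le U^2$, $\ q=2$ and $\Gamma=(U^2+D^2)^{1/2}$.*

   *Then, for $\beta=2R/\Gamma$ and any admissible $P$,*
$$\mathrm{Err}(\bar x_N)\le\frac{48R\Gamma}N.\tag{6.3}$$

*Proof* Convergence follows from Lemma 4 and Theorem 2. Conjugation reverses inequalities, and $\psi(\xi)\ge\frac12\xi^TP\xi$. Thus $h(v)\le\frac12v^TP^{-1}v$ when $P\succ0$, and (5.1) gives the first assertion. Dropping the last term of (6.1) instead gives

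$$h(v)\le\frac{\beta\kappa}2\|u\|_p^2+\frac\beta2\|z\|^2+\frac1{2\beta}\|\lambda\|^2.$$

In case (a), $m^{2/q}=\exp(1)$, so $\kappa\le6\ln m$, and $\|u\|_p\le\|u\|_1$. In case (b), $\kappa=m$ and $p=2$. In both cases (5.1) yields

$$\mathrm{Err}(\bar x_N)=\max_{\|\lambda\|\le2R}\mathrm{Gap}\big(\bar w_N,(x^*,\lambda)\big)\le\frac{12}N\Big(\beta\Gamma^2+\frac{4R^2}\beta\Big)=\frac{48R\Gamma}N.\qquad\square$$

**Remark 2** For $P=\alpha H^{-1}$, the first estimate is 24 times that of [10, Theorem 4] for an average of $N$ predictors. So any correction satisfying the Convergence Condition can be built into (6.2). Its guarantee is kept up to a constant, and (6.3) is gained.

**Remark 3** For $P=0$, Step 2 needs only vector additions and one norm and one scaling per block. For $q=2$ it is linear, and every block receives the weight $1/m$. For $q=2\ln m$ the weight moves to the blocks with the largest accumulated discrepancy $\|\xi_i\|$. This is why no knowledge of the individual distances $\|A_ix_i^*\|$ is needed.

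**Remark 4** For the linearized version, let $\|A_i\|\le1$, $C_i=(I-A_i^TA_i)^{1/2}$, $\mathcal W_i=\Re^\ell$, $P=0$ and $z^0=0$. Any $D\ge\|x^*\|$ is then valid in Theorem 4. We have $z_i^k=C_iy_i^k$, where $y_i^0=0$ and

$$y_i^{k+1}=y_i^k-\tfrac1{24}\big(2(y_i^k-\tilde x_i^k)-(y_i^{k-1}-\tilde x_i^{k-1})\big),$$

with the index $-1$ read as $0$. The subproblem (2.2) becomes

$$\tilde x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)+\frac\beta2\big\|x_i-y_i^k-A_i^T\big(u_i^k+\mu_{i-1}^k/\beta-A_iy_i^k\big)\big\|^2\Big\}.$$

Thus $C_i$ is never formed. Each block needs one proximal step and at most three matrix-vector products per sweep.

## 7 Lower bounds

### 7.1 Corrections satisfying the Convergence Condition

The next result concerns the actual error of (2.8), and not only its known estimate. We take one constraint, scalar blocks, $A_i=1$, $b=0$ and exact subproblems.

**Theorem 5** *Fix $m\ge3$, $\beta,R,U>0$ and an admissible $P\succ0$. For every sufficiently large $N$, there is a problem (1.1), with linear $\theta_i$ and intervals $\mathcal X_i$, that has the following properties. It has a saddle point with $|\lambda^*|\le R$ and $|x_i^*|\le U/m$ for $i\ge2$. If (2.8) is started at $v^0=0$, every convex combination $x$ of $\tilde x^0,\dots,\tilde x^N$ satisfies*

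$$\mathrm{Err}(x)\ge\frac{\sqrt m\,RU}{40N}.$$

*Proof* Let $t=1/(2N)$. For two directions $g\in\mathcal V$, we construct a problem on which $v^k=-ktg$ for $k\le N$. Write $y=P^{-1}g$ and $\sigma=g^Ty$. By the Cauchy–Schwarz inequality and admissibility,

$$(g^TQe)^2\le\sigma\,(Qe)^TPQe\le2\sigma\,e^TQe,\quad\forall e\in\mathcal V.\tag{7.1}$$

There are unique numbers $d_1,\dots,d_m$ such that, with $c_i=-\beta\sum_{j\le i}d_j$,

$$c_i-c_1=y_i\quad(i\ge2),\qquad\sum_{i=1}^md_i=y_\lambda.$$

They do not depend on $N$. Suppose that a sweep returns $\tilde x_i=u_i+td_i$ for all $i$. Then $\mu_i=\lambda+tc_i$ and $\Phi(v)=ty$, so (2.8) subtracts $tg$ from $v$.

*First problem.* Let $g_\lambda=0$ and $g_i=9U/(10m)$ for $i\ge2$. Take

$$\theta_i(x_i)=tc_ix_i,\qquad\mathcal X_1=\Re,\qquad\mathcal X_i=[td_i-g_i,\ td_i+g_i]\quad(i\ge2).$$

At $v=-ktg$ with $k\le N$, the points $u_i+td_i$ belong to $\mathcal X_i$ and satisfy (2.4), because $\mu_i=tc_i$. By induction, $v^k=-ktg$.

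A saddle point is given by $\lambda^*=tc_1$, minimizers $x_i^*$ of $y_ix_i$ on $\mathcal X_i$ for $i\ge2$, and $x_1^*=-\sum_{i\ge2}x_i^*$. It satisfies the stated bounds for large $N$. A convex combination of the predictors has $x_i=td_i-sg_i$ for $i\ge2$, with $0\le s\le\frac12$. Since $td_i-g_i\in\mathcal X_i$,

$$\mathrm{Err}(x)\ge\mathcal L(x,\lambda^*)-\min_{\mathcal X}\mathcal L(\cdot,\lambda^*)\ge t(1-s)\sum_{i\ge2}y_ig_i\ge\frac\sigma{4N}.$$

To bound $\sigma$, let $f_i=\min\{i-1,m-i\}$. Then $f_1=f_m=0$ and $\sum_if_i=\lfloor(m-1)^2/4\rfloor\ge m^2/9$. In (7.1), take $e_\lambda=0$ and $e_i=(f_i-f_{i-1})/\beta$. We have $Qe=(f_2,\dots,f_m,0)$, so $g^TQe\ge mU/10$. By (2.6), $2e^TQe\le m/\beta$. Hence $\sigma\ge\beta mU^2/100$, and

$$\mathrm{Err}(x)\ge\frac{\beta mU^2}{400N}.\tag{7.2}$$

*Second problem.* Let $g_u=0$ and $g_\lambda=-R$, so that $y_\lambda=-\sigma/R$. Take

$$\theta_1(x_1)=Rx_1,\quad\mathcal X_1=[td_1,\infty),\qquad\theta_i=0,\quad\mathcal X_i=\{td_i\}\quad(i\ge2).$$

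For large $N$ and $k\le N$ we have $ktR+tc_1\le R$. Thus $\tilde x=td$ satisfies (2.4) at $v=-ktg$. By induction, $v^k=-ktg$ and every predictor equals $td$.

The constraint residual of $td$ is $-t\sigma/R$. The solution is obtained by increasing its first coordinate by $t\sigma/R$, and $\lambda^*=R$. The stated bounds hold for large $N$, and $\mathrm{Err}(td)=-t\sigma+2t\sigma=t\sigma$. Taking $e_u=0$ and $e_\lambda=1$ in (7.1) gives $\sigma\ge R^2/(2\beta)$. Hence

$$\mathrm{Err}(x)\ge\frac{R^2}{4\beta N}.\tag{7.3}$$

The larger of the bounds (7.2) and (7.3) is at least their geometric mean, which is $\sqrt m\,RU/(40N)$. □

Both problems satisfy hypothesis (b) of Theorem 4 with $D=0$. On them, the algorithm of that theorem has error at most $48RU/N$.

### 7.2 Arbitrary deterministic algorithms

Now let an algorithm know $b$, the dimensions and the bounds $R,U,D$. It learns about block $i$ through calls of the following types, with arguments of its own choice:

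- **(O1)** a product $A_iy$ or $A_i^T\eta$;
- **(O2)** the minimizer of $\theta_i(x_i)+\frac\gamma2\|x_i-y\|^2$ over $\mathcal X_i$, where $\gamma>0$;
- **(O3)** the minimizer of $\theta_i(x_i)+\frac\gamma2\|A_ix_i-\eta\|^2$ over $\mathcal X_i$, where $\gamma>0$.

The choice of calls, the memory and the output $x$ are otherwise unrestricted. The first construction below adapts that of Woodworth and Srebro [20]. The other two use the resisting-oracle technique of [14,16].

**Theorem 6** *Let $m\ge3$, $N\ge1$ and $R,U,D>0$. In sufficiently large dimensions, depending only on $m$ and $N$, the following hold for every deterministic algorithm. In each case the problem has a saddle point with $\|\lambda^*\|\le R$ and the stated properties.*

1. *If the algorithm makes at most $mN$ calls of types (O1)–(O3), then $\mathrm{Err}(x)\ge RU/(3(N+1))$ on some problem with $A_i=I$ and $\|x_i^*\|\le U/m$ for all $i$.*
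2. *If it makes at most $mN$ calls of types (O1)–(O2), then $\mathrm{Err}(x)\ge RD/(8(N+1))$ on some problem with $\|A_i\|\le1$, $A_ix_i^*=0$ and $\|x^*\|\le D$.*
3. *If it works in $N$ rounds, each consisting of simultaneous calls of types (O1)–(O2), one per block, then $\mathrm{Err}(x)\ge\sqrt m\,RD/(2(N+2))$ on some problem as in assertion 2.*

*Proof* In all cases $b=0$.

*Assertion 1.* Put $n=2N+1$, $s=\lfloor m/2\rfloor$, $c=2R/\sqrt n$ and $\tau=U/(m\sqrt n)$. We shall choose orthonormal vectors $\varphi_1,\dots,\varphi_n$ and sets $S_1,\dots,S_{n+1}$ of $s$ blocks each, with $S_n\cap S_{n+1}=\emptyset$. Put $\varphi_0=\varphi_{n+1}=0$, and let $\mathcal X_i$ consist of the points

$$x_i=\sum_{j:\,i\in S_j}t_{ij}(\varphi_j-\varphi_{j-1}),\qquad|t_{ij}|\le\tau.$$

No block belongs to all the sets $S_j$, so this representation is unique. Set $t_{ij}=0$ for $i\notin S_j$. Let $\theta_i$ be a linear function equal to $-ct_{i1}$ on $\mathcal X_i$.

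Taking all available coefficients equal to $\tau$ gives a feasible point $x^*$ that minimizes every $\theta_i$ on $\mathcal X_i$. Hence $(x^*,0)$ is a saddle point. Moreover, $\theta(x^*)=-cs\tau$ and $\|x_i^*\|\le\tau\sqrt n=U/m$.

Divide the calls into stages, ending a stage as soon as $m-s$ distinct blocks have been called in it. There are at most $2N$ nonempty stages. We close the last one when the algorithm stops, and add empty stages to reach $2N$. At the end of stage $j$, let $S_j$ consist of $s$ blocks not called in that stage. Choose $\varphi_j$ orthogonal to its predecessors and to all vectors submitted so far. Finally, choose $\varphi_n$ in the same way and also orthogonal to every output block, and take any disjoint $S_n,S_{n+1}$.

These choices allow consistent answers. Calls (O1) reveal nothing, and (O2) coincides with (O3). A block $i$ called in stage $j$ is not in $S_j$. Hence $\mathcal X_i$ is the sum of an already determined set in $\operatorname{span}\{\varphi_1,\dots,\varphi_{j-1}\}$ and a set in $\operatorname{span}\{\varphi_j,\dots,\varphi_n\}$ that contains zero. The value of $\theta_i$ depends only on the first summand, and the submitted vector is orthogonal to the second subspace. So the minimizer has second summand zero and is already determined.

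We may assume that the output lies in $\mathcal X$. Put $T_j=\sum_it_{ij}$. Since $x_i\perp\varphi_n$ and $S_n\cap S_{n+1}=\emptyset$, we have $T_{n+1}=0$. Also $Ax=\sum_{j=1}^n(T_j-T_{j+1})\varphi_j$, so $T_1\le\sqrt n\,\|Ax\|$. Thus $\theta(x)+2R\|Ax\|\ge0$, and

$$\mathrm{Err}(x)\ge cs\tau=\frac{2sRU}{mn}\ge\frac{RU}{3(N+1)}.$$

*A single chain.* Let $n\ge3$, $\rho>0$ and $d=D/\sqrt m$. For orthonormal families $\varphi_1,\dots,\varphi_n$ and $\chi_1,\dots,\chi_{n-1}$, put

$$K=\frac12\sum_{j=1}^{n-1}\chi_j(\varphi_j-\varphi_{j+1})^T,\qquad\vartheta(y)=-\frac\rho{2\sqrt n}\varphi_1^Ty,\qquad\mathcal Y=\{y:\|y\|\le d\}.$$

Then $\|K\|\le1$. The vector $\eta^*=-\frac\rho{\sqrt n}\sum_j(1-\frac jn)\chi_j$ satisfies $\|\eta^*\|\le\rho$ and

$$\vartheta(y)-(\eta^*)^TKy=-\frac\rho{2n\sqrt n}\sum_{j=1}^n\varphi_j^Ty.$$

This function is minimized on $\mathcal Y$ at $y^*=\frac d{\sqrt n}\sum_j\varphi_j$. Since $Ky^*=0$, the pair $(y^*,\eta^*)$ is a saddle point, with $\vartheta(y^*)=-\rho d/(2n)$. If $\varphi_n^Ty=0$, then $\varphi_1^Ty=2\sum_j\chi_j^TKy\le2\sqrt n\,\|Ky\|$. Therefore, for $y\in\mathcal Y$,

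$$\vartheta(y)-\vartheta(y^*)+\rho\|Ky\|\ge\begin{cases}0&\text{always},\\ \rho d/(2n)&\text{if }\varphi_n^Ty=0.\end{cases}\tag{7.4}$$

We can answer $n-2$ rounds of calls without fixing $\varphi_n$. Fix $\varphi_1$ in advance, which determines all answers to (O2). In round $j$, choose $\chi_j$ and $\varphi_{j+1}$ orthogonal to their predecessors and to all vectors submitted so far in their respective spaces. All later vectors are chosen in the same way. Hence only the first $j$ terms of $K$ contribute to the products requested in round $j$. If at most $n-2$ rounds occur, $\varphi_n$ can also be chosen orthogonal to the output.

*Assertion 2.* Give each block its own chain, with $n=2N+2$ and $\rho=R/\sqrt m$, acting on its own group of constraints. Treat each call to a block as one round for its chain. If a block is called more than $2N$ times, complete its chain at that moment and answer truthfully. At least $m/2$ blocks receive at most $2N$ calls, and the second case of (7.4) applies to them. Since $\rho\sum_i\|A_ix_i\|\le R\|Ax\|$, summation gives

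$$\mathrm{Err}(x)\ge\frac m2\cdot\frac{\rho d}{2n}=\frac{RD}{8(N+1)}.$$

*Assertion 3.* Use one chain for all blocks, with $A_i=K$, $\theta_i=\vartheta$, $\mathcal X_i=\mathcal Y$, $n=N+2$ and $\rho=R$. Choose $\varphi_n$ orthogonal to $y=\frac1m\sum_ix_i$. Then (7.4) gives

$$\mathrm{Err}(x)\ge m\cdot\frac{Rd}{2n}=\frac{\sqrt m\,RD}{2(N+2)}.\qquad\square$$

**Corollary 1** *Let $U\le\sqrt m\,D$. Consider the problems (1.1), in all dimensions, that have $\|A_i\|\le1$ and a saddle point satisfying (1.3) and $\|x^*\|\le D$. Let $\varepsilon_N$ be the least worst-case error achievable by a deterministic algorithm with $mN$ calls of types (O1)–(O2). Then, for $N\ge8$ and an absolute constant $C$,*

$$\frac{R(U+D)}{11(N+1)}\le\varepsilon_N\le C\,\frac{R\big(U\sqrt{\ln m}+D\big)}N.$$

*On the subclass with $m\sum_{i\ge2}\|A_ix_i^*\|^2\le U^2$, the same bounds hold without the factor $\sqrt{\ln m}$.*

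*Proof* The problems in assertions 1 and 2 of Theorem 6 belong to both classes, and $\max\{U/3,D/8\}\ge(U+D)/11$. The upper bounds follow from Theorem 4 and Remark 4, using $\lfloor N/4\rfloor$ sweeps. □

## 8 Conclusions

The sweep of the direct extension of ADMM, exact or linearized, defines a monotone mapping with an absolute Lipschitz constant in a norm of $\ell_1$ type. A correction with one step of memory turns this sweep into a convergent algorithm for any number of blocks. Among deterministic algorithms in high dimension, its ergodic rate is optimal up to a constant under Euclidean distance bounds, and up to $O(\sqrt{\ln m})$ under $\ell_1$ bounds. Thus the design principle of [10], which is to keep the sweep and correct its output, remains efficient for large $m$. Its Convergence Condition, however, costs a factor $\sqrt m$ in the worst case.

We do not know whether the factor $\sqrt{\ln m}$ is necessary. Theorem 5 does not cover one-step corrections that have adaptive step sizes or are not admissible. The constants have not been optimized, so the comparisons concern the order in $m$, and the practical performance of (6.2) remains to be tested.
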